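# Quantum Mixability is Bayes Risk Curvature Relative to Measured Log Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction with expert advice when each outcome is a single copy of an unknown $d$-dimensional quantum state. For continuously differentiable proper losses with continuous Bayes risk, we show that expected regret can be kept bounded exactly when the curvature of the Bayes risk is at most a constant $1/\eta$ times the quantum Fisher information. The Brier score satisfies this condition. The quantum log loss does not, even for one qubit. With $N$ experts, the minimax regret over all horizons is at least of order $\eta^{-1}\ln N$ and at most of order $\eta^{-1}\min(d,N)\ln N$. With quantum memory, regret $O(\eta^{-1}\ln^9(NT))$ is achievable over $T$ rounds in every dimension, whereas learners without it can be forced to regret of order $N$ in $N$ rounds. For independent, identically distributed examples and losses bounded by $b$, we obtain expected excess risk $O((b+\eta^{-1})\ln N/n)$ from $n$ examples, again in every dimension.

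## 1. Introduction

A classical loss admits bounded regret against finitely many experts when it is *mixable* (Vovk, 1998). Van Erven, Reid and Williamson (2012) showed that a smooth strictly proper loss is mixable exactly when its Bayes risk is no more curved than a multiple of Shannon entropy. Their condition compares what a small change in the outcome distribution costs the learner with what one outcome reveals about that change.

This comparison still makes sense when the outcome is a quantum system, but the classical argument breaks down. The aggregating algorithm needs the loss of every expert in every round. Here these losses are incompatible observables, only one copy is available, and a learner that stores copies disturbs them whenever it uses them to predict. Nor is it obvious what should replace Shannon entropy, whose Hessian has many quantum versions.

We show that the right reference is the largest curvature of classical log loss obtainable by measuring one copy. Let $\eta_\ell$ be the resulting constant, defined in (2). For continuously differentiable proper losses with continuous Bayes risk, the minimax expected regret satisfies
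$$\frac{\lfloor\log_2N\rfloor}{2\eta_\ell}\le\sup_TR_T(N)\le\frac{C\min(d,N)\ln N}{\eta_\ell},\qquad R_T(N)\le\frac{C\ln^9(NT)}{\eta_\ell}$$
(Theorems 6 and 11). Here and below $C$ denotes a universal constant. The last bound is the main technical result. It says that incompatibility costs at most a polylogarithmic factor, even though no state need occur twice.

For bounded losses and i.i.d. examples we recover the classical rate $\ln N/n$ (Theorem 13). Section 5 shows that the quantum log loss is not mixable and that quantum memory can reduce regret from linear to polylogarithmic in $N$. Section 6 discusses earlier work and the gaps that remain.

## 2. Setting

Let $d,N\ge2$. A *state* is a positive semidefinite $d\times d$ complex matrix of trace one. Write $\mathcal S$ for the set of states and $\mathcal S^\circ$ for the invertible ones. A *loss* assigns a matrix $\ell(\sigma)\succcurlyeq0$ to each prediction $\sigma\in\mathcal S^\circ$. Predicting $\sigma$ when the state is $\rho$ costs $\operatorname{tr}\rho\,\ell(\sigma)$.

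In round $t$, nature chooses a state $\rho_t$ and expert predictions $\sigma_t^1,\dots,\sigma_t^N$, possibly depending on the learner's earlier predictions. The learner sees the advice and announces $\sigma_t$. It then receives one copy of $\rho_t$, and is told neither the matrix $\rho_t$ nor any loss. It may store copies and measure them jointly. The minimax regret is
$$R_T(N):=\inf_{\text{learner}}\ \sup_{\text{nature},\,j}\ \mathbb E\sum_{t=1}^T\operatorname{tr}\rho_t\big(\ell(\sigma_t)-\ell(\sigma_t^j)\big).$$
The index $j$ is outside the expectation. When nature's sequence is fixed in advance, the maximising $j$ is the best expert in hindsight. We call $\ell$ *mixable* if $\sup_TR_T(2)<\infty$.

A *measurement* is a finite family of matrices $G_k\succcurlyeq0$ summing to $I$, and outcome $k$ has probability $\operatorname{tr}\rho G_k$. An *observable* is a Hermitian matrix. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. We write $[n]=\{1,\dots,n\}$, $\mathsf D$ for derivatives and $\mathsf H$ for Hessians. Appendix A states the standard facts (A1)–(A5) that we use.

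## 3. Proper Quantum Losses

The *Bayes risk* is $\underline L(\rho):=\inf_\sigma\operatorname{tr}\rho\,\ell(\sigma)$. The loss is *proper* if $\sigma=\rho$ attains this infimum for every $\rho\in\mathcal S^\circ$. We assume the following throughout.

**Condition A** *The loss is proper and continuously differentiable on $\mathcal S^\circ$, and $\underline L$ is continuous on $\mathcal S$.*

Properness gives the stationarity condition $\operatorname{tr}\rho\,\mathsf D\ell(\rho)[X]=0$. Hence $\mathsf D\underline L(\rho)[X]=\operatorname{tr}X\ell(\rho)$, and $\underline L$ is twice continuously differentiable on $\mathcal S^\circ$.

For $\rho\succcurlyeq0$ and Hermitian $X$, the *quantum Fisher information* is
$$F_\rho(X):=\sup_{Z=Z^\dagger}\big(2\operatorname{tr}XZ-\operatorname{tr}\rho Z^2\big).\tag{1}$$
Note that $\rho\succcurlyeq c\tau$ implies $F_\rho\le F_\tau/c$. By (A1), $F_\rho(X)$ is the largest curvature, in direction $X$, of the Shannon entropy of a measurement outcome. Define
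$$\boxed{\ \frac1{\eta_\ell}:=\sup_{\rho\in\mathcal S^\circ}\ \sup_{X\ne0,\ \operatorname{tr}X=0}\frac{-\mathsf H\underline L(\rho)[X,X]}{F_\rho(X)}\ }\tag{2}$$
For a classical loss, written as a diagonal matrix, this is the constant in Theorem 10 of van Erven et al. (2012). In proving upper bounds we may assume $\eta_\ell>0$.

### 3.1 First Properties

For states $\rho,\sigma$ put $\tau=(\rho+\sigma)/2$ and
$$\Delta(\rho,\sigma):=F_\tau\Big(\frac{\rho-\sigma}2\Big),\qquad D(\rho,\sigma):=\int_0^1(1-s)F_{\sigma+s(\rho-\sigma)}(\rho-\sigma)\,ds.$$
For probability vectors, viewed as diagonal states, $\Delta(p,q)=\sum_a\frac{(p_a-q_a)^2}{2(p_a+q_a)}$ and $D$ is the Kullback–Leibler divergence.

**Lemma 1** *The supremum defining $\Delta=\Delta(\rho,\sigma)$ is attained at an observable $Z$ with $\|Z\|\le1$ and*
$$\operatorname{tr}\rho Z=-\operatorname{tr}\sigma Z=\operatorname{tr}\tau Z^2=\Delta\le1.$$
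*Measuring $\rho$ and $\sigma$ in an eigenbasis of $Z$ gives distributions $p,q$ with $\sum_a\sqrt{p_aq_a}\le1-\Delta/2$.*

**Proof** Solve $\tau Z+Z\tau=\rho-\sigma$ on the support of $\tau$, and set $Z=0$ off it. Completing the square in (1) shows that $Z$ is optimal and that $\Delta=\operatorname{tr}\tau Z^2=\frac12\operatorname{tr}(\rho-\sigma)Z$. Taking the trace of the equation gives $\operatorname{tr}\tau Z=0$. Its diagonal entries in an eigenbasis of $Z$ give $z_a(p_a+q_a)=p_a-q_a$, where $z_a$ are the eigenvalues. Thus $|z_a|\le1$, and $\sqrt{p_aq_a}\le\frac12(p_a+q_a)(1-z_a^2/2)$. Sum over $a$. ∎

**Lemma 2** *If $\bar\rho=\sum_j\pi_j\rho^j$ is a convex combination of states with positive weights, then*
$$\underline L(\bar\rho)-\sum_j\pi_j\underline L(\rho^j)\le\frac1{\eta_\ell}\sum_j\pi_jD(\rho^j,\bar\rho),\qquad D(\rho^j,\bar\rho)\le4\ln\frac e{\pi_j}\,\Delta(\rho^j,\bar\rho).$$

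**Proof** For invertible states, expand each $\underline L(\rho^j)$ about $\bar\rho$ with integral remainder. The linear terms cancel and (2) bounds the remainders. For general states, mix all of them with a small multiple of $I/d$. This does not increase $D$, and $\underline L$ is continuous.

Since $\bar\rho\succcurlyeq\pi_j\rho^j$, we have
$$(1-s)\bar\rho+s\rho^j\succcurlyeq(1-s)\max(s,\pi_j)\,\frac{\bar\rho+\rho^j}2.$$
The integrand of $D$ is therefore at most $4\Delta/\max(s,\pi_j)$. ∎

As in Abernethy et al. (2009), we pass to a Bayesian game. A *prior* is a finitely supported distribution of a pair $\theta$, consisting of a deterministic strategy of nature and an index $J\in[N]$. Let $\mathcal F_t$ be the learner's classical record when it predicts in round $t$, including the current advice. Put
$$\pi_t^j=\mathbb P(J=j\mid\mathcal F_t),\qquad\bar\rho_t=\mathbb E[\rho_t\mid\mathcal F_t],\qquad\rho_t^j=\mathbb E[\rho_t\mid\mathcal F_t,J=j],$$
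with $\rho_t^j=\bar\rho_t$ if $\pi_t^j=0$. Let $\Delta_t^j$ and $Z_t^j$ be given by Lemma 1 for $(\rho_t^j,\bar\rho_t)$.

**Lemma 3** *Suppose that, for every prior and every rule for predicting from $\bar\rho_t$, the learner can measure so that $\mathbb E\sum_{t\le T}D(\rho_t^J,\bar\rho_t)\le c$. Then $R_T(N)\le c/\eta_\ell$.*

**Proof** Fix $\varepsilon>0$. By compactness and continuity of $\underline L$, some finite set $\mathcal P$ of predictions contains an $\varepsilon$-optimal prediction for every state. Given a prior, use such a prediction for $\bar\rho_t$. Conditionally on $\mathcal F_t$ and $J=j$, expert $j$ has expected loss at least $\underline L(\rho_t^j)$. By Lemma 2 the expected regret is at most $c/\eta_\ell+T\varepsilon$.

A strategy with predictions in $\mathcal P$ is described by matrices $G(\sigma_{1:t}\mid\text{advice}_{1:t})\succcurlyeq0$ on the first $t-1$ copies. Summing over $\sigma_t$ gives the preceding matrix tensored with $I$, or $1$ when $t=1$. Every such family is realised by the Kraus operators $G(\sigma_{1:t})^{1/2}(G(\sigma_{1:t-1})\otimes I)^{-1/2}$, with inverses taken on supports. These families form a convex set that is compact in the product topology, and the regret against each $\theta$ is continuous and affine on it. Apply (A5) and let $\varepsilon\to0$. ∎

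## 4. Mixability

### 4.1 The Two-Expert Case

Fix $\sigma\in\mathcal S^\circ$ and a traceless $X\ne0$. For small $\varepsilon$ put $\rho_u=\sigma+u\varepsilon X$, and let $h_\varepsilon$ be the minimum of $-\mathsf H\underline L(\rho_u)[X,X]$ over $|u|\le1$.

**Lemma 4** *Let $\omega$ be a fair sign. Suppose $\hat\sigma$ is obtained by measuring a system whose states under $\omega=\pm1$ have fidelity $\phi$. Then*
$$\mathbb E\big[\operatorname{tr}\rho_\omega\ell(\hat\sigma)-\underline L(\rho_\omega)\big]\ge h_\varepsilon\varepsilon^2\phi^2/2.$$

**Proof** The function $u\mapsto\operatorname{tr}\rho_u\ell(\hat\sigma)-\underline L(\rho_u)$ is nonnegative, with second derivative at least $h_\varepsilon\varepsilon^2$. If $a$ minimises it on $[-1,1]$, its value at $\omega$ is at least $h_\varepsilon\varepsilon^2(a-\omega)^2/2$. Let $p,q$ be the two outcome distributions. Minimising over $a$ for each outcome, and then using Cauchy–Schwarz and (A2), gives
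$$\mathbb E(a-\omega)^2\ge\sum_k\frac{2p_kq_k}{p_k+q_k}\ge\Big(\sum_k\sqrt{p_kq_k}\Big)^2\ge\phi^2.\qquad∎$$

Let two experts predict $\rho_1$ and $\rho_{-1}$, and let nature repeat $\rho_\omega$. If $\phi_\varepsilon$ is the fidelity of these two states, the total regret over all rounds is at least
$$\frac{h_\varepsilon\varepsilon^2}2\sum_{t\ge0}\phi_\varepsilon^{2t}\ \longrightarrow\ \frac{-\mathsf H\underline L(\sigma)[X,X]}{2F_\sigma(X)}\qquad(\varepsilon\to0),$$
by (A2). With $2^k$ experts indexed by sign vectors, nature can play $k$ long phases with independent signs. Hence
$$\sup_TR_T(N)\ge\frac{\lfloor\log_2N\rfloor}{2\eta_\ell}.\tag{3}$$

### 4.2 Measuring Each Copy on Arrival

**Lemma 5** *For each state $\sigma$ there is a measurement $\mathcal M$ such that $D(\rho,\sigma)\le192\,d\,D(\mathcal M\rho,\mathcal M\sigma)$ for every state $\rho$. Here $\mathcal M\rho$ denotes the outcome distribution.*

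**Proof** Choose a basis with $\sigma=\operatorname{diag}(p)$. With probability $1/2$, measure in this basis. Otherwise use the matrices $vv^\dagger/(2(d-1))$, where $v=(e_a+ze_b)/\sqrt2$, $a<b$ and $z\in\{\pm1,\pm i\}$. Let $\Delta_1,\Delta_2$ be the values of $\Delta$ between the outcome distributions of $\rho$ and $\sigma$ in the two cases. With $X=\rho-\sigma$, $q_a=\rho_{aa}$ and $m_a=p_a+q_a$,
$$\Delta_1=\sum_a\frac{X_{aa}^2}{2m_a},\qquad\Delta_2\ge\frac1{4(d-1)}\sum_{a\ne b}\frac{|X_{ab}|^2}{m_a+m_b}.$$
The second bound uses $\sum_z(v^\dagger Xv)^2\ge2|X_{ab}|^2$ and $v^\dagger(\rho+\sigma)v\le m_a+m_b$.

Let $A=\{a:q_a>2p_a\}$ and $Q=\sum_{a\in A}q_a$, so $Q\le12\Delta_1$. The $A\times A$ block of $X$ has trace norm at most $3Q/2$. Using $\|Z\|\le1$ on this block, and $\tau\succcurlyeq\sigma/2$ with (A1) on the rest, gives
$$\Delta(\rho,\sigma)\le\frac{3Q}2+\sum_{(a,b)\notin A\times A}\frac{|X_{ab}|^2}{p_a+p_b}.$$
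If $a\in A$ and $b\notin A$, then $|X_{ab}|^2\le q_aq_b\le2q_ap_b$. These terms and their transposes total at most $4(d-1)Q$. If neither index is in $A$, then $m_a+m_b\le3(p_a+p_b)$, so those terms total at most $3\Delta_1+12d\Delta_2$. Consequently
$$\Delta(\rho,\sigma)\le48d(\Delta_1+\Delta_2)=96d\,\Delta(\mathcal M\rho,\mathcal M\sigma).$$

Put $\rho_s=\sigma+sX$. The integrand of $D(\rho,\sigma)$ is nonincreasing, since $\rho_s/(1-s)$ increases. So $D$ is at most twice the integral over $[0,1/2]$. On that interval $F_{\rho_s}(X)=\Delta(\rho_{2s},\sigma)/s^2$, and the same identity holds after measurement. Apply the last display to each $\rho_{2s}$. ∎

**Theorem 6** *A loss satisfying Condition A is mixable if and only if $\eta_\ell>0$. Moreover,*
$$\boxed{\ \frac{\lfloor\log_2N\rfloor}{2\eta_\ell}\le\sup_TR_T(N)\le\frac{\min\{192\,d\ln N,\ 8N\ln(eN)\}}{\eta_\ell}\ }$$

**Proof** The lower bound is (3). For the first upper bound, measure copy $t$ as in Lemma 5 with $\sigma=\bar\rho_t$. Then $\mathbb E\,D(\mathcal M\rho_t^J,\mathcal M\bar\rho_t)$ is the mutual information between $J$ and the outcome, given $\mathcal F_t$. These quantities sum to at most $\ln N$, and Lemma 3 applies.

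For the second, draw $j$ with probability $(\pi_t^j)^{1/2}\ln(e/\pi_t^j)/w_t$ and measure $Z_t^j$. By concavity of $\sqrt x\ln(e/x)$ on $[0,1]$, the normaliser satisfies $w_t\le\sqrt N\ln(eN)$. Every $(\pi_t^k)^{1/2}$ is a supermartingale. By Lemma 1, the one selected shrinks in expectation by a factor of at most $1-\Delta_t^j/2$. Thus $\sum_k(\pi_t^k)^{1/2}$, which starts at no more than $\sqrt N$, falls in expectation by at least
$$\frac1{2\sqrt N\ln(eN)}\sum_j\pi_t^j\ln\frac e{\pi_t^j}\,\Delta_t^j.$$
Sum over $t$ and use Lemmas 2 and 3. ∎

### 4.3 Measuring Many Observables at Once

We now work towards replacing the factor $\min(d,N)$ by logarithms. For $\Phi\succ0$ let
$$\mathcal T_\Phi(W):=\int_0^\infty(\Phi+sI)^{-1}W(\Phi+sI)^{-1}\,ds.$$
This map preserves positivity, sends $\Phi$ to $I$, and satisfies $\operatorname{tr}V\mathcal T_\Phi(W)=\operatorname{tr}W\mathcal T_\Phi(V)$.

**Lemma 7** *Let $W^k\succ0$ act on one system, let $\Phi=\sum_kW^k$, and let $Y^k$ be observables on another system. Then the matrices $G^k=\mathcal T_\Phi(W^k)$ form a measurement, and*
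$$\ln\sum_kW^k\otimes e^{Y^k}\preccurlyeq(\ln\Phi)\otimes I+\sum_kG^k\otimes(e^{Y^k}-I).$$

**Proof** Apply the tangent inequality in (A3) at $\Phi\otimes I$, with increment $\sum_kW^k\otimes(e^{Y^k}-I)$. ∎

**Lemma 8** *For $u\in[n]$ and $i\in[M]$, let $A_u^i$ be an observable of norm at most one on system $u$. If $n\ge\ln(2M)$, there is a measurement of the $n$ systems, with outcome $z\in\{\pm1\}^M$, such that for every product state $\rho_1\otimes\dots\otimes\rho_n$ and every $i$,*
$$\Big|\mathbb Ez_i-\frac1n\sum_u\operatorname{tr}\rho_uA_u^i\Big|\le2\sqrt{\frac{\ln(2M)}n}.$$

**Proof** For $j=(i,\pm)$ write $A_u^j=\pm A_u^i$ and $z_j=\pm z_i$. By (A5) and continuity, it suffices to fix a finitely supported distribution $\mu$ of pairs $\vartheta$, each consisting of an invertible product state and an index $J$, and to bound $\mathbb E[\frac1n\sum_u\operatorname{tr}\rho_uA_u^J-z_J]$.

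Write $\rho_{<u}=\rho_1\otimes\dots\otimes\rho_{u-1}$ and put
$$S_u^j=\mathbb E[\mathbf 1\{J=j\}\rho_{<u}],\qquad S_u=\sum_jS_u^j,\qquad H_u=\sum_j\operatorname{tr}S_u^j(\ln S_u-\ln S_u^j),$$
omitting indices of probability zero. Then $H_1\le\ln(2M)$, and $H_{n+1}\ge0$ by operator monotonicity.

For a given $u$, measure the first $u-1$ systems with the matrices $\mathcal T_{S_u}(\mu(\vartheta')\rho'_{<u})$. The outcome is a pair $\vartheta'$, with states $\rho'$ and index $J'$. The symmetry of $\mathcal T$ makes $(\vartheta,\vartheta')$ exchangeable.

Let $0<\gamma\le1$. Apply (A4) to the matrices $S_{u+1}^j$ and $S_u^j\otimes e^{\gamma A_u^j}$. Then use Lemma 7 and $e^x-1\le x+x^2$ for $|x|\le1$. This gives
$$\begin{aligned}H_{u+1}&\le\operatorname{tr}S_{u+1}\ln\sum_jS_u^j\otimes e^{\gamma A_u^j}-\sum_j\operatorname{tr}S_{u+1}^j\ln\big(S_u^j\otimes e^{\gamma A_u^j}\big)\\&\le H_u+\gamma\,\mathbb E\operatorname{tr}\rho_uA_u^{J'}+\gamma^2-\gamma\,\mathbb E\operatorname{tr}\rho_uA_u^J.\end{aligned}$$
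By exchangeability, $\mathbb E\operatorname{tr}\rho_uA_u^{J'}=\mathbb E\operatorname{tr}\rho'_uA_u^J$.

Now draw $u$ uniformly, perform this one measurement, and draw each sign $z_i$ with mean $\operatorname{tr}\rho'_uA_u^i$. Summing the last display over $u$ bounds the required expectation by $\ln(2M)/(\gamma n)+\gamma$. Take $\gamma=\sqrt{\ln(2M)/n}$. ∎

### 4.4 Estimating Sums over Blocks

Fix a prior, and assume $T=2^{K-1}\ge2$. For $0\le k<K$, split $[T]$ into consecutive *blocks of level $k$*, each of length $2^k$. Put
$$\lambda=\lceil1000\ln(NT)\rceil,\qquad g=\lambda^2,\qquad\Lambda=80K\lambda.$$

Suppose that in each round a rule computes from $\mathcal F_t$ observables $X_t^i$ of norm at most one, where $i$ ranges over $NT$ indices. For a block $B$ define the unobserved quantities
$$f_B^i=\sum_{t\in B}\operatorname{tr}\rho_tX_t^i,\qquad V_B^i=\sum_{t\in B}\operatorname{tr}\rho_t(X_t^i)^2.$$
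We need estimates of $f_B^i$ whose errors adapt to $V_B^i$, even when $V_B^i$ is much smaller than one.

**Lemma 9** *The learner can produce estimates $\hat f_B^i\in[-T,T]$ at the end of each block such that, except with probability $(NT)^{-100}$,*
$$|\hat f_B^i-f_B^i|\le\Lambda\sqrt{V_B^i+T^{-2}}\quad\text{for all }B,i.\tag{4}$$

**Proof** Give each arriving copy an independent uniform label $(k,\gamma)\in\{0,\dots,K-1\}\times[g]$. When a block $B$ of level $k$ ends, its copies labelled $(k,\gamma)$ form *group* $\gamma$. On this group define the observable
$$Y_\gamma^i=Kg\sum_{t\in\text{group }\gamma}X_t^i,$$
where each summand acts on its own copy. For each threshold $a\in T^{-1}\mathbb Z\cap[-T,T]$, form $\operatorname{sign}(Y_\gamma^i-aI)$, taking $\operatorname{sign}0=1$. There are $M\le3NT^3$ pairs $(i,a)$.

Split the groups into $\lambda$ batches of $\lambda$ groups. Apply Lemma 8 to each batch, treating each group as one system. The bias is at most $1/4$. Let $\hat f_B^i$ be the largest threshold receiving a strict majority of positive signs across batches, or $-T$ if there is none. Each copy is measured only once.

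Fix $B$ and $i$, drop them from the notation, and condition on $\theta$. Let $x_t=\operatorname{tr}\rho_tX_t$ and $U=V+T^{-2}$, and let $y_\gamma$ be the mean of $Y_\gamma$ in the stored state. We first show that, except with probability $e^{-g}$,
$$\sum_\gamma|y_\gamma-f|\le4Kg\sqrt{gU}.\tag{5}$$
For fixed signs $s_\gamma$, the sum $\sum_\gamma s_\gamma(y_\gamma-f)$ is a sum of martingale differences in $t$, because $x_t$ is determined before label $t$ is drawn. The difference at time $t$ has range at most $2Kg|x_t|$, and $\sum_tx_t^2\le V$. By Hoeffding's lemma and Markov's inequality, for fixed $w>0$ and $\alpha=1/(K\sqrt{gw})$,
$$\alpha\sum_\gamma s_\gamma(y_\gamma-f)\le2g+\frac{gV}{2w}$$
except with probability $e^{-2g}$. Take a union bound over the $2^g$ sign vectors and over $w=2^l/T^2$ with $0\le l\le3K$. Choosing $w\in[U,2U]$ gives (5).

Next condition also on the classical record just before these groups are measured. Their copies are untouched, and so are in a product state. The standard deviations of the $Y_\gamma$ sum to at most $Kg\sqrt{gV}$. When (5) holds, the average over $\gamma$ of the expectation of $|Y_\gamma-fI|$ is therefore at most $r/8$, where $r=40K\sqrt{gU}$.

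If $a\le f-r$, Markov's inequality shows that the sign observables have average mean at least $3/4$. The $\lambda$ independent batch outputs thus have average mean at least $1/2$. Their majority fails to be positive with probability at most $e^{-\lambda/8}$. The case $a\ge f+r$ is symmetric. If none of these majorities fails, then $|\hat f-f|\le r+1/T\le2r$, which is (4). The total failure probability is at most $2TM(e^{-g}+e^{-\lambda/8})\le(NT)^{-100}$. ∎

### 4.5 Completion of the Argument

The estimates in Lemma 9 may be biased, so their errors need not cancel over time. Each block, however, corrects the estimates from its two halves. After centring, these corrections are martingale differences.

**Lemma 10** *There is a number $\beta$ with $16\le\beta\le C\lambda^8$, depending only on $N$ and $T$, with the following property. Suppose that, always and for every $i$,*
$$\operatorname{tr}\bar\rho_tX_t^i=0\ \text{ for all }t,\qquad\sum_t\operatorname{tr}\bar\rho_t(X_t^i)^2\le\beta.$$
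*If the learner measures as in Lemma 9, then, except with probability $1/T$, every $i$ satisfies $f_{[T]}^i\le(V_{[T]}^i+\beta)/4$.*

**Proof** Fix $i$ and omit it. Let $\mathbb E_B$ denote expectation given $\mathcal F_t$, where $t$ is the first round of $B$. Put
$$\bar V_B=\sum_{t\in B}\operatorname{tr}\bar\rho_tX_t^2,\qquad W_B=\mathbb E_BV_B=\mathbb E_B\bar V_B.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_B\exp(W_B/(2\beta)-\bar V_B/\beta)\le1$. Multiplying over the blocks of one level and applying Markov's inequality gives, except with probability $e^{-\lambda}$,
$$\sum_{B\text{ of level }k}W_B\le2\beta(1+\lambda).\tag{6}$$

Let $h_B=\hat f_B-\mathbb E_B\hat f_B$ and $e_B=h_B-f_B$. As $\mathbb E_Bf_B=0$, the variable $e_B$ is the estimation error minus its conditional mean. For a block with halves $B',B''$ define
$$\xi_B=h_B-h_{B'}-h_{B''}=e_B-e_{B'}-e_{B''}.$$
For a single round define $\xi_B=h_B=e_B+f_B$. In both cases $\mathbb E_B\xi_B=0$, and the learner knows $\xi_B$ when $B$ ends. Telescoping gives
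$$f_{[T]}=\sum_B\xi_B-e_{[T]}.\tag{7}$$

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. So for any fixed $\alpha>0$ and any level, except with probability $e^{-\lambda}$,
$$\sum_{B\text{ of level }k}\xi_B\le\frac\lambda\alpha+\frac\alpha2\sum_{B\text{ of level }k}\big(\xi_B^2+\mathbb E_B\xi_B^2\big).\tag{8}$$

Work on the event that (4) holds, that its conditional failure probability given each $\mathcal F_t$ is at most $T^{-4}$, and that (6) and (8) hold for all indices and levels. By Markov's inequality and a union bound, the complement has probability at most
$$(1+T^5)(NT)^{-100}+2NTKe^{-\lambda}\le1/T.$$

Estimation errors never exceed $2T$. On our event, for all blocks $B'\subseteq B$, we therefore have
$$e_B^2\le2\Lambda^2(V_B+W_B+3T^{-2}),\qquad\mathbb E_Be_{B'}^2\le\Lambda^2(W_B+2T^{-2}).$$
For single rounds we also have $f_B^2\le V_B$. By (6), both $e_{[T]}^2$ and the last sum in (8) are at most $C\Lambda^2(V_{[T]}+\lambda\beta)$. Substitute into (7), using $|e_{[T]}|\le1/\alpha+\alpha e_{[T]}^2$. This gives
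$$f_{[T]}\le C_1K\lambda\Big(\frac1\alpha+\alpha\Lambda^2(V_{[T]}+\beta)\Big),$$
where $C_1\ge1$ is universal and does not depend on $\beta$. The choices $1/\alpha=8C_1K\lambda\Lambda^2$ and $\beta=(8C_1K\lambda\Lambda)^2$ prove the claim, since $K\le\lambda$. ∎

**Theorem 11** *For every loss satisfying Condition A, every dimension, and all $N\ge2$ and $T\ge1$,*
$$\boxed{\ R_T(N)\le\frac{C\ln^9(NT)}{\eta_\ell}\ }$$

**Proof** We verify the hypothesis of Lemma 3. Its summands are nonnegative, so we may enlarge $T$ to a power of two that is at least two. Put $X_t^j=(Z_t^j+\Delta_t^jI)/2$. Lemma 1 gives $\|X_t^j\|\le1$ and
$$\operatorname{tr}\bar\rho_tX_t^j=0,\quad\operatorname{tr}\bar\rho_t(X_t^j)^2\le\tfrac12\Delta_t^j,\quad\operatorname{tr}\rho_t^jX_t^j=\Delta_t^j,\quad\operatorname{tr}\rho_t^j(X_t^j)^2\le\tfrac54\Delta_t^j.\tag{9}$$

For $m\in[T]$, let $X_t^{(j,m)}=X_t^j$ when $(m-1)\beta\le\sum_{s<t}\Delta_s^j<m\beta$, and let it be zero otherwise. These observables satisfy the hypotheses of Lemma 10. With $S^j=\sum_t\Delta_t^j$, at most $1+S^j/\beta$ values of $m$ are used for expert $j$. Summing over these values shows that, except with probability $1/T$, every $j$ satisfies
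$$\sum_t\operatorname{tr}\rho_tX_t^j\le\frac14\Big(\sum_t\operatorname{tr}\rho_t(X_t^j)^2+S^j+\beta\Big).$$

Set $j=J$ and take expectations. The left side never exceeds $T$, so (9) gives
$$\mathbb ES^J\le\tfrac9{16}\,\mathbb ES^J+\beta/4+1.$$
Hence $\mathbb ES^J\le\beta$.

Finally apply the second bound of Lemma 2, treating weights below $1/(NT)$ separately. Since $x\ln(e/x)$ increases on $[0,1]$,
$$\mathbb E\sum_tD(\rho_t^J,\bar\rho_t)\le4\ln(eNT)\,(\mathbb ES^J+1)\le C\ln^9(NT).\qquad∎$$

### 4.6 Independent Examples

For i.i.d. data we can remove the extra logarithms. In this subsection assume also that $\ell(\sigma)\preccurlyeq bI$ for all $\sigma$, where $b>0$. Put $\kappa=2(b+1/\eta_\ell)$, and let $\mathcal A$ be the closed convex hull of the range of $\ell$. Its elements are limits of expected loss matrices of randomised predictions.

**Lemma 12** *For all $A,B\in\mathcal A$ there is $A'\in\mathcal A$ with $A'\preccurlyeq\frac{A+B}2-\frac{(A-B)^2}{4\kappa}$.*

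**Proof** Extend $\ell$ to positive definite matrices by $\ell(c\rho)=\ell(\rho)$, and extend $\underline L$ homogeneously. For a state $\rho$, replacing $X$ by $X-(\operatorname{tr}X)\rho$ preserves $\mathsf H\underline L(\rho)[X,X]$ and does not increase $F_\rho(X)$. So $0\le-\mathsf H\underline L\le F/\eta_\ell$ as quadratic forms on all Hermitian directions.

Let $P=\mathsf D\ell(\rho)[X]$ and $X'=(\rho P+P\rho)/2$. Then $\operatorname{tr}\rho P^2=\mathsf H\underline L(\rho)[X,X']=F_\rho(X')$, and Cauchy–Schwarz gives
$$\operatorname{tr}\rho P^2\le F_\rho(X)/\eta_\ell^2.\tag{10}$$

Fix $\sigma\in\mathcal S^\circ$, and put $Y=B-\ell(\sigma)$ and $v=\operatorname{tr}\sigma Y^2$. For $0\le s\le1/\kappa$ let
$$\psi_s=(I-sY)\sigma^{1/2},\qquad\rho_s=\psi_s\psi_s^\dagger\succ0,\qquad Q_s=\ell(\sigma)-\ell(\rho_s).$$
Then $\|\dot\psi_s\|_2=\sqrt v$, and (1) gives $F_{\rho_s}(\dot\rho_s)\le4v$. By (10) and $\|Q_s\|\le b$, differentiating $Q_s\psi_s$ yields $\|Q_s\psi_s\|_2\le(2/\eta_\ell+b)s\sqrt v$.

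By stationarity, the derivative of $\operatorname{tr}\rho_sQ_s$ is $\operatorname{tr}\dot\rho_sQ_s\le2\sqrt v\,\|Q_s\psi_s\|_2$. Integrating, and using $\operatorname{tr}\rho_sB\ge\underline L(\rho_s)$, gives
$$-(2/\eta_\ell+b)s^2v\le-\operatorname{tr}\rho_sQ_s\le\operatorname{tr}\rho_sY\le\operatorname{tr}\sigma Y-2sv+bs^2v.$$
At $s=1/\kappa$ this reads $\operatorname{tr}\sigma(B-\ell(\sigma))^2\le\kappa(\operatorname{tr}\sigma B-\underline L(\sigma))$. The same holds for $A$. Hence
$$\underline L(\sigma)\le\operatorname{tr}\sigma\Big(\frac{A+B}2-\frac{(A-B)^2}{4\kappa}\Big).$$
This extends to all states by continuity, and (A5) supplies $A'$. ∎

An *example* is a context $x$, drawn from an unknown distribution on a finite set, together with one copy of an unknown state $\rho_x$. A predictor $h$ maps contexts to predictions and has risk $\mathcal R(h)=\mathbb E_x\operatorname{tr}\rho_x\ell(h(x))$.

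**Theorem 13** *Suppose $\ell$ satisfies Condition A and $\ell\preccurlyeq bI$. Given predictors $h_1,\dots,h_N$ and $n$ i.i.d. examples, a learner can output $\hat h$ with*
$$\boxed{\ \mathbb E\,\mathcal R(\hat h)\le\min_j\mathcal R(h_j)+54\Big(b+\frac1{\eta_\ell}\Big)\frac{\ln N}n\ }$$
*Conversely, as $n\to\infty$, the lower limit of $n$ times the minimax excess risk is at least $\lfloor\log_2N\rfloor/(2e\eta_\ell)$. The worst case is over context sets, predictors and sources.*

**Proof** Regard an example as one system in a block diagonal state $\rho$, and regard maps from contexts to $\mathcal A$ as block diagonal matrices. Let $B_j$ represent $\ell\circ h_j$, and let $A$ be a current such map. Obtain $A_j'$ by applying Lemma 12 to $A$ and $B_j$ in each context. With $Y^j=(A-B_j)/(2\kappa)$,
$$(A-A_j')/\kappa\succcurlyeq Y^j+(Y^j)^2\succcurlyeq e^{Y^j}-I.$$

Take $m$ fresh examples. Put $W_u^j=(e^{Y^j})^{\otimes(u-1)}$ and $\Phi_u=\sum_jW_u^j$. Draw $u\in[m]$ uniformly, and measure the first $u-1$ examples with the matrices $\mathcal T_{\Phi_u}(W_u^k)$. Call the outcome $J'$ and replace $A$ by $A'_{J'}$.

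We have $\Phi_1=N$ and $\ln\Phi_{m+1}\succcurlyeq\ln W_{m+1}^j$. Taking expectations in Lemma 7 and summing over $u$ gives, for every $j$,
$$\mathbb E\operatorname{tr}\rho(e^{Y^{J'}}-I)\ge\operatorname{tr}\rho Y^j-\frac{\ln N}m.$$
Therefore
$$\mathbb E\operatorname{tr}\rho(A'_{J'}-B_j)\le\tfrac12\operatorname{tr}\rho(A-B_j)+\frac{\kappa\ln N}m.$$

Run this step with each nonzero sample size $m_k=\lfloor\frac n4(\frac34)^k\rfloor$, in decreasing order of $k\ge0$. This uses at most $n$ examples. The initial excess risk contributes at most $4b/n$ at the end. The other terms total at most
$$\frac{8\kappa\ln N}n\sum_{k\ge0}(2/3)^k=\frac{24\kappa\ln N}n.$$
The sum is strictly less than $27\kappa\ln N/n$, which leaves room to approximate the final map by a randomised predictor.

For the converse, take $k=\lfloor\log_2N\rfloor$ equally likely contexts. Give each an independent fair sign and the corresponding state from Section 4.1, and use all $2^k$ sign patterns as predictors. Changing one sign gives samples with fidelity $(1-(1-\phi_\varepsilon)/k)^n$. With $\varepsilon^2=k/(nF_\sigma(X))$, its square tends to $1/e$. Apply Lemma 4 in each context, and take the supremum over $\sigma$ and $X$. ∎

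## 5. Mixability of Three Losses

All three losses below satisfy Condition A. The *Brier score* is $\ell(\sigma)=(1+\operatorname{tr}\sigma^2)I-2\sigma$. Its constant agrees with the classical one of Vovk and Zhdanov (2009).

**Theorem 14** *The Brier score has $\eta_\ell=1$ in every dimension.*

**Proof** Here $\underline L(\rho)=1-\operatorname{tr}\rho^2$, so $-\mathsf H\underline L[X,X]=2\sum_{a,b}|X_{ab}|^2$. In (A1), each off-diagonal term is at least $2|X_{ab}|^2$. For traceless $X$ the diagonal terms satisfy
$$\sum_aX_{aa}^2/p_a\ge\Big(\sum_a|X_{aa}|\Big)^2\ge2\sum_aX_{aa}^2.$$
Equality is approached with $X=\operatorname{diag}(1,-1,0,\dots)$ and $p\to(\frac12,\frac12,0,\dots)$. ∎

The *quantum log loss* is $\ell(\sigma)=-\ln\sigma$, and its Bayes risk is the von Neumann entropy.

**Theorem 15** *The quantum log loss is not mixable for any $d\ge2$.*

**Proof** Take $\rho=\operatorname{diag}(p)$ and $X=e_1e_2^\dagger+e_2e_1^\dagger$. By (A1) and (A3), the ratio in (2) equals
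$$\frac{(p_1+p_2)(\ln p_1-\ln p_2)}{2(p_1-p_2)}.$$
This is unbounded as $p_2/p_1\to0$, so Theorem 6 applies. ∎

The failure comes from the feedback. If the matrices $\rho_t$ were revealed, the exponentially weighted average of the advice would have regret at most $\ln N$. Indeed, $\sigma\mapsto\exp(\operatorname{tr}\rho\ln\sigma)$ is log-concave and homogeneous of degree one, and hence concave.

**Theorem 16** *For each $N$ there is a loss in dimension $2^N$, with $\ell\preccurlyeq4I$ and $\eta_\ell\ge1/2$, for which $R_N(N)=O(\ln^9N)$, while every learner that measures each copy on arrival and keeps only classical data has worst-case regret at least $N/25-1$ in $N$ rounds.*

**Proof** Take anticommuting traceless observables $\Gamma_1,\dots,\Gamma_N$ with $\Gamma_j^2=I$, and put $x_j(\sigma)=\operatorname{tr}\sigma\Gamma_j$. For every real unit vector $u$ we have $(u\cdot\Gamma)^2=I$. Hence $|x(\sigma)|\le1$ for states, and $|x(X)|^2\le F_\rho(X)$ by (1). The loss $\ell(\sigma)=(I-x(\sigma)\cdot\Gamma)^2$ has Bayes risk $1-|x(\rho)|^2$ and excess risk $|x(\sigma)-x(\rho)|^2$. So $\eta_\ell\ge1/2$, and Theorem 11 gives the upper bound.

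Let expert $j$ predict $\rho^j=(I+\Gamma_j/2)/d$. Let $P_j$ be the law of the learner's record when nature repeats $\rho^j$, and $P_0$ its law when nature repeats $I/d$. An outcome with matrix $G$ has likelihood ratio $1+x_j(G/\operatorname{tr}G)/2$. Use $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, and the chain rule. The average over $j$ of $\mathrm{KL}(P_0\|P_j)$ is then at most $1/4$.

Any prediction has $x_j>1/4$ for at most 16 indices $j$. By Pinsker's inequality, in each round the average over $j$ of $P_j(x_j(\sigma_t)>1/4)$ is at most $16/N+\sqrt{1/8}$. When $x_j(\sigma_t)\le1/4$, the excess risk under $\rho^j$ is at least $1/16$. Sum over the $N$ rounds. ∎

## 6. Discussion

Proper scores for quantum states are studied by Frongillo (2022). Koolen et al. (2011) use the matrix log loss with outcomes revealed in full. In online learning of quantum states (Aaronson et al., 2018; Bansal and Liu, 2026), the adversary chooses the measurements and the feedback is classical. Ng (2026) lets a bandit learner choose single-copy measurements of fixed states. We know of no earlier characterisation of the losses that allow bounded regret from single copies of an adversarial sequence.

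Lemma 8 is related to shadow tomography and to selection among observables from identical copies (Aaronson, 2018; Bădescu and O'Donnell, 2021). We claim no novelty for its method. The measurement $\mathcal T_\Phi(W^k)$ was used as a decoder by Beigi and Tomamichel (2023), and the entropy step is closely related to the recovery inequalities of Sutter et al. (2017). To our knowledge, the use of minimax duality and such measurements for dimension-free shadow tomography is due to Jeronimo et al. (2026). Theorem 11 needs more than an estimation bound of that kind, since the states differ, errors must adapt to unknown variances, and a prediction is due in every round.

Several other ingredients have precedents. The Bayesian potential argument in Theorem 6 follows the approach of Lattimore and Szepesvári (2019). Lemma 5 uses measurements like those of Flammia and O'Donnell (2024). Inequality (8) is of the type proved by Delyon (2009). The midpoint step in Theorem 13 resembles the star algorithm of Audibert (2007). The lower bound in Theorem 16 follows the method of Chen et al. (2021).

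The online bounds do not match. We have not shown that regret $O(\eta_\ell^{-1}\ln N)$ is achievable uniformly in both $d$ and $T$, and we have not tried to optimise the exponent nine. The online strategies come from a minimax theorem, and no computational efficiency is claimed. The two bounds in Theorem 13 agree up to a universal factor when $b\eta_\ell$ is bounded.

## 7. Conclusion

For smooth proper losses, Bayes risk curvature still decides whether regret can stay bounded when outcomes are quantum. The reference curvature is that of classical log loss after the best measurement. Von Neumann entropy is too curved to meet this standard. For every loss that does meet it, quantum memory brings the regret against $N$ experts within a polylogarithmic factor of $1/\eta_\ell$, in every dimension.

## References

S. Aaronson. Shadow tomography of quantum states. In *STOC*, 2018.

S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. In *NeurIPS*, 2018.

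J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *NIPS*, 2007.

C. Bădescu and R. O'Donnell. Improved quantum data analysis. In *STOC*, 2021.

A. Bansal and J. Liu. Online learning of quantum states under structure. arXiv:2608.05740, 2026.

S. Beigi and M. Tomamichel. Lower bounds on error exponents via a new quantum decoder. Preprint, 2023.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

S. L. Braunstein and C. M. Caves. Statistical distance and the geometry of quantum states. *Physical Review Letters*, 72, 1994.

S. Chen, J. Cotler, H.-Y. Huang, and J. Li. Exponential separations between learning with and without quantum memory. In *FOCS*, 2021.

B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14, 2009.

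T. van Erven, M. D. Reid, and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *Journal of Machine Learning Research*, 13, 2012.

S. T. Flammia and R. O'Donnell. Quantum chi-squared tomography and mutual information testing. *Quantum*, 8, 2024.

R. Frongillo. Quantum information elicitation. Preprint, 2022.

C. A. Fuchs and C. M. Caves. Mathematical techniques for quantum communication theory. *Open Systems and Information Dynamics*, 3, 1995.

M. Hübner. Explicit computation of the Bures distance for density matrices. *Physics Letters A*, 163, 1992.

F. G. Jeronimo, Q. Huang, and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. Preprint, 2026. (Cited from memory; no proof here depends on it.)

W. M. Koolen, W. Kotłowski, and M. K. Warmuth. Learning eigenvectors for free. In *NIPS*, 2011.

T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019.

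G. Lindblad. Expectations and entropy inequalities for finite quantum systems. *Communications in Mathematical Physics*, 39, 1974.

S. H. Ng. The single-copy quantum bandit is classical: an exact spectral collapse. arXiv:2609.40339, 2026.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 352, 2017.

V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56, 1998.

V. Vovk and F. Zhdanov. Prediction with expert advice for the Brier game. *Journal of Machine Learning Research*, 10, 2009.

## Appendix A. Matrix Analysis and Duality

**(A1)** If $\rho=\operatorname{diag}(p)$, then $F_\rho(X)=2\sum_{a,b}|X_{ab}|^2/(p_a+p_b)$, with $0/0=0$. For an invertible state, this is the maximum over measurements of $\sum_k(\operatorname{tr}XG_k)^2/\operatorname{tr}\rho G_k$ (Braunstein and Caves, 1994).

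**(A2)** The *fidelity* $\phi(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1$ is multiplicative under tensor products. Any measurement of $\rho$ and $\sigma$ gives distributions with $\sum_k\sqrt{p_kq_k}\ge\phi(\rho,\sigma)$ (Fuchs and Caves, 1995). For $\sigma\in\mathcal S^\circ$ and traceless $X$, we have $\phi(\sigma+\varepsilon X,\sigma-\varepsilon X)=1-\varepsilon^2F_\sigma(X)/2+o(\varepsilon^2)$ (Hübner, 1992).

**(A3)** The logarithm is operator monotone and operator concave, and its derivative at $\Phi$ is $\mathcal T_\Phi$. In particular, $\ln(\Phi+W)\preccurlyeq\ln\Phi+\mathcal T_\Phi(W)$ whenever $\Phi$ and $\Phi+W$ are positive definite (Bhatia, 1997).

**(A4)** Relative entropy is jointly convex and homogeneous (Lindblad, 1974). Thus positive definite matrices $S^j,W^j$ with sums $S,W$ satisfy
$$\operatorname{tr}S(\ln S-\ln W)\le\sum_j\operatorname{tr}S^j(\ln S^j-\ln W^j).$$

**(A5)** Let $(r_\theta)$ be continuous affine functions on a compact convex subset of a Hausdorff topological vector space. If every finite convex combination of them takes a value at most $c$, then there is one point at which all of them are at most $c$. This follows from the minimax theorem (Sion, 1958) and the finite intersection property.
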